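\documentclass[11pt]{article}
\usepackage[margin=1in,letterpaper]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,enumitem}
\usepackage{hyperref}
\allowdisplaybreaks

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\inner}[1]{\langle #1\rangle}
\DeclareMathOperator*{\argmin}{arg\,min}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}

\title{A Short Proof of the Complexity Bounds for Stochastic Conditional
Gradient Methods under Interpolation-like Conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Xiao, Balasubramanian and Ghadimi showed that, for smooth convex problems
satisfying a weak growth condition, stochastic Frank--Wolfe needs
$\cO(\epsilon^{-2})$ stochastic gradients and stochastic conditional gradient
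sliding needs $\cO(\epsilon^{-1.5})$, with an extra factor of the dimension when
only function values are observed. We give a short, self-contained proof of these
results, for the same algorithms and parameters and with the same or smaller
constants. Two uses of the smoothness inequality control the noise at the
extrapolated point, after which a one-step induction handles both oracles at once.
The induction only needs linearly growing batches, so it also lowers the
$\cO(\epsilon^{-1.5})$ bound to $\cO(\epsilon^{-1})$.
\end{abstract}

\section{Introduction}
This paper concerns the problem
\begin{equation}\label{eq:problem}
  \min_{x\in\Omega}\ \bigl\{f(x):=\E_\xi[F(x,\xi)]\bigr\},
\end{equation}
where $\Omega\subset\R^d$ is compact and convex and $f$ is smooth and convex.
Conditional gradient methods access $\Omega$ through a linear minimization oracle
(LMO), and $f$ through a stochastic first-order oracle (SFO) or a stochastic
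zeroth-order oracle (SZO). Their cost is the number of oracle calls needed to reach
an $\epsilon$-optimal point, meaning a random $x\in\Omega$ with
$\E f(x)-\min_\Omega f\le\epsilon$.

When the gradient noise has bounded variance, stochastic Frank--Wolfe uses
$\cO(\epsilon^{-3})$ SFO calls~\cite{HL}, and stochastic conditional gradient
sliding (SCGS) uses $\cO(\epsilon^{-2})$~\cite{LZ}; zeroth-order versions appear
in~\cite{BG}. For models that interpolate their data, the noise vanishes at the
optimum, and growth conditions~\cite{VBS} quantify how fast. Under such a
condition, Xiao, Balasubramanian and Ghadimi~\cite[Theorems 2 and 3]{XBG} reduced
the two bounds to $\cO(\epsilon^{-2})$ and $\cO(\epsilon^{-1.5})$.

The second bound is the harder one. SCGS samples at an extrapolated point $z_t$, so
its noise depends on $f(z_t)$, whereas the analysis controls $f$ at the output
points $x_t$. The proof in~\cite{XBG} bounds $f(z_t)$ by convexity, unrolls the
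recursion, sums by parts, and then runs an induction over all earlier errors. The
zeroth-order case needs Gaussian smoothing estimates and a second induction. The
same mismatch arises for accelerated methods with projections. There, Ilandarideva,
Juditsky, Lan and Li~\cite[Section 3]{IJLL} obtain $\cO(\epsilon^{-1.5})$ samples
in $\cO(\epsilon^{-0.5})$ iterations, and they identify the mismatch as the
bottleneck. They reach $\cO(\epsilon^{-1})$ samples either by assuming that each
$\nabla F(\cdot,\xi)$ is Lipschitz, extending work of Woodworth and
Srebro~\cite{WS}, or by changing the algorithm.

This suggests a question: \emph{can the optimality gap at the extrapolated point be
bounded directly by the gap at the last output point?} It can, because $z_t$ lies
on the line through $x_{t-2}$ and $x_{t-1}$, and $f(x_{t-2})$ cannot fall below the
optimal value. Our contributions are the following.
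\begin{enumerate}[leftmargin=20pt,noitemsep]
\item We prove both theorems of~\cite{XBG} in full, including the LMO counts,
without invoking any outside convergence result. The SCGS rate follows from a
recursion between consecutive iterates that is never unrolled. No smoothed function
is introduced, and the zeroth-order case needs no separate convergence argument.
\item The same proof allows SCGS batches of size $\cO(t)$ in place of $\cO(t^2)$.
This gives $\cO(\epsilon^{-1})$ SFO calls, or $\cO(d\epsilon^{-1})$ SZO calls, with
$\cO(\epsilon^{-1})$ LMO calls and no additional assumption.
\end{enumerate}

\section{Preliminaries and Assumptions}
The assumptions are those of~\cite{XBG}. The norm is Euclidean, the constants
$L,D,\rho$ are positive, and $x^*$ minimizes $f$ over $\Omega$. Stochastic
gradients are unbiased: $\E_\xi\nabla F(x,\xi)=\nabla f(x)$. We write
\[
  \phi(x):=f(x)-f(x^*),
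\]
so that $\phi\ge0$ on $\Omega$.

\begin{assumption}\label{a:f}
For all $x,y\in\Omega$, we have $\norm{\nabla f(x)-\nabla f(y)}\le L\norm{x-y}$ and
$\norm{x-y}\le D$.
\end{assumption}

\begin{assumption}\label{a:F}
For almost every $\xi$, the map $\nabla F(\cdot,\xi)$ is $L$-Lipschitz on $\R^d$.
\end{assumption}

Assumption~\ref{a:F} enters only the zeroth-order statements. By
\emph{smoothness} we mean the inequality
$f(y)\le f(x)+\inner{\nabla f(x),y-x}+\frac L2\norm{y-x}^2$ for $x,y\in\Omega$,
which follows from Assumption~\ref{a:f}.

\subsection{Growth Conditions}
\begin{assumption}[Moment-based weak growth]\label{a:moment}
$\E_\xi\norm{\nabla F(x,\xi)}^2\le2\rho L\,\phi(x)$ for all $x\in\Omega$.
\end{assumption}

\begin{assumption}[Variance-based weak growth]\label{a:var}
$\E_\xi\norm{\nabla F(x,\xi)-\nabla f(x)}^2\le2\rho L\,\phi(x)$ for all
$x\in\Omega$.
\end{assumption}

Taking $x=x^*$ shows that Assumption~\ref{a:moment} forces $\nabla f(x^*)=0$.
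Assumption~\ref{a:var} allows a boundary minimizer with nonzero gradient.

\subsection{First-Order and Zeroth-Order Gradient Estimators}
At iteration $t$, each algorithm chooses a query point $z_t\in\Omega$ and draws
fresh independent copies $\xi_1,\dots,\xi_{b_t}$ of $\xi$. The batch sizes $b_t$
are deterministic. Depending on the oracle, the gradient estimate is
\begin{equation}\label{eq:g}
  g_t=\frac1{b_t}\sum_{j=1}^{b_t}\nabla F(z_t,\xi_j)
  \qquad\text{or}\qquad
  g_t=\frac1{b_t}\sum_{j=1}^{b_t}
      \frac{F(z_t+\nu u_j,\xi_j)-F(z_t,\xi_j)}{\nu}\,u_j,
\end{equation}
where $\nu>0$ and the $u_j\sim\mathsf N(0,\mathbf I_d)$ are independent of each
other, of the samples and of the past. The \emph{first-order setting} means the
left estimator under Assumption~\ref{a:var}. The \emph{zeroth-order setting} means
the right estimator under Assumptions~\ref{a:F} and~\ref{a:moment}.

\section{Complexities for Stochastic Conditional Gradient Methods}
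We state the algorithms and their guarantees here. The complete proofs are in
Appendices~\ref{app:fw} and~\ref{app:scgs}.

\subsection{Stochastic Frank--Wolfe}

\begin{algorithm}[H]
\caption{Stochastic Frank--Wolfe}\label{alg:fw}
\begin{algorithmic}
\STATE \textbf{Input:} $x_0\in\Omega$, horizon $T$, parameters $\gamma_t,b_t$
\FOR{$t=1,\dots,T$}
\STATE Form $g_t$ by~\eqref{eq:g} at $z_t=x_{t-1}$
\STATE Take $y_t\in\argmin_{y\in\Omega}\inner{g_t,y}$ and set
$x_t=(1-\gamma_t)x_{t-1}+\gamma_ty_t$
\ENDFOR
\STATE \textbf{Output:} $x_T$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:fw}
Let $f$ be convex, let Assumption~\ref{a:f} hold, and run Algorithm~\ref{alg:fw}
with $\gamma_t=4/(t+3)$. The following bounds hold for $1\le t\le T$.
\begin{itemize}
\item[(a)] In the first-order setting, with $b_t=\lceil(t+3)/2\rceil$,
\[
  \E\phi(x_t)\le\frac{2\phi(x_0)+8(\rho+1)LD^2}{t+3}.
\]
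An $\epsilon$-optimal point therefore costs $\cO(\epsilon^{-2})$ SFO calls and
$\cO(\epsilon^{-1})$ LMO calls.
\item[(b)] In the zeroth-order setting, with $b_t=(t+3)(d+4)$ and
$\nu=D(T+3)^{-1}(d+6)^{-3/2}$,
\[
  \E\phi(x_t)\le\frac{2\phi(x_0)+(4\rho+10)LD^2}{t+3}.
\]
An $\epsilon$-optimal point therefore costs $\cO(d\epsilon^{-2})$ SZO calls and
$\cO(\epsilon^{-1})$ LMO calls.
\end{itemize}
\end{theorem}

This contains~\cite[Theorem 2]{XBG}, where the constant in (b) is
$8(\rho+\rho^{-1}+1)\ge4\rho+10$.

\subsection{Stochastic Conditional Gradient Sliding}
The method of Lan and Zhou~\cite{LZ} is an accelerated gradient scheme whose
proximal steps are solved approximately by an inner Frank--Wolfe loop. As
in~\cite{LZ} and in the proofs of~\cite{XBG}, the gradient is sampled at the
extrapolated point $z_t$.

\begin{algorithm}[H]
\caption{Stochastic Conditional Gradient Sliding (SCGS)}\label{alg:scgs}
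\begin{algorithmic}
\STATE \textbf{Input:} $x_0=y_0\in\Omega$, horizon $T$, parameters
$\beta_t,\gamma_t,\eta_t,b_t$
\FOR{$t=1,\dots,T$}
\STATE Form $g_t$ by~\eqref{eq:g} at $z_t=(1-\gamma_t)x_{t-1}+\gamma_ty_{t-1}$
\STATE Take $y_t=\mathrm{ICG}(g_t,y_{t-1},\beta_t,\eta_t)$ and set
$x_t=(1-\gamma_t)x_{t-1}+\gamma_ty_t$
\ENDFOR
\STATE \textbf{Output:} $x_T$
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[H]
\caption{Inexact Conditional Gradient, $\mathrm{ICG}(g,w,\beta,\eta)$}
\label{alg:icg}
\begin{algorithmic}
\STATE Set $w_1=w$
\FOR{$k=1,2,\dots$}
\STATE Compute $h_k=\max_{v\in\Omega}\inner{g+\beta(w_k-w),w_k-v}$ and a maximizer
$v_k$
\STATE If $h_k\le\eta$, return $w_k$
\STATE Set $w_{k+1}=w_k+\alpha_k(v_k-w_k)$, where
$\alpha_k=\min\{1,\,h_k/(\beta\norm{v_k-w_k}^2)\}$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:scgs}
Let $f$ be convex, let Assumption~\ref{a:f} hold, and run Algorithm~\ref{alg:scgs}
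with
\[
  \beta_t=\frac{4L}{t+2},\qquad \gamma_t=\frac3{t+2},\qquad
  \eta_t=\frac{LD^2}{t(t+1)}.
\]
The following bounds hold for $1\le t\le T$.
\begin{itemize}
\item[(a)] In the first-order setting, with any $b_t\ge6\rho(2t-1)$,
\begin{equation}\label{eq:rate}
  \E\phi(x_t)\le\frac{6LD^2}{(t+2)^2}
   +\frac{15LD^2+3\norm{\nabla f(x^*)}D}{(t+1)(t+2)}.
\end{equation}
An $\epsilon$-optimal point therefore costs $\cO(\epsilon^{-1.5})$ SFO calls if
$b_t=\lceil3\rho t(t+1)\rceil$, and $\cO(\epsilon^{-1})$ SFO calls if
$b_t=\lceil6\rho(2t-1)\rceil$.
\item[(b)] In the zeroth-order setting, with any $b_t\ge6\rho(d+2)(2t-1)$ and with
$\nu=D(T+2)^{-2}(d+6)^{-3/2}$,
\[
  \E\phi(x_t)\le\frac{6LD^2}{(t+2)^2}+\frac{15LD^2}{(t+1)(t+2)}.
\]
An $\epsilon$-optimal point therefore costs $\cO(d\epsilon^{-1.5})$ SZO calls if
$b_t=\lceil6\rho(d+4)t(t+1)\rceil$, and $\cO(d\epsilon^{-1})$ SZO calls if
$b_t=\lceil6\rho(d+2)(2t-1)\rceil$.
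\end{itemize}
In every case the number of LMO calls is $\cO(\epsilon^{-1})$.
\end{theorem}

The quadratic batch sizes are those of~\cite{XBG}. They satisfy the hypotheses
because $3t(t+1)-6(2t-1)=3(t-1)(t-2)\ge0$ for every integer $t$.
Theorem~\ref{thm:scgs} thus contains~\cite[Theorem 3]{XBG}, whose bound in (a) is
exactly~\eqref{eq:rate} and whose bound in (b) has $8$ and $32$ in place of $6$
and $15$.

\section{Discussions}
Three changes account for the shorter proof.

First, Lemma~\ref{lem:momentum} bounds $\phi(z_t)$ by $2\phi(x_{t-1})$ plus an
error of order $LD^2/t^2$. The convexity bound in~\cite{XBG} leaves an error of
order $(LD^2+\norm{\nabla f(x^*)}D)/t$, which is why quadratic batches appear
there. The closest statement we know is~\cite[Lemma 2]{IJLL}. It transfers the
\emph{variance} from $x_{t-1}$ to $z_t$, and so needs Lipschitz sample gradients.
Transferring the \emph{function value} needs only smoothness of $f$. The
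collinearity that we use is the familiar momentum form of Nesterov's
method~\cite{N}.

Second, we measure the squared distance to $x^*$ by its deficit from $D^2$. This
puts the usual summation by parts inside the induction hypothesis. The sequence
lemma~\cite[Lemma 6]{XBG}, the weighted sums and the inductions over the whole
history are all replaced by the single recursion~\eqref{eq:rec}.

Third, we treat a finite difference as an unbiased estimator plus a Taylor
remainder, and we charge the remainder to the accuracy of the subproblem. This
replaces the smoothing and mean-square-error lemmas~\cite[Lemmas 4 and 5]{XBG}, as
well as both separate zeroth-order analyses. The two ingredients are known. The
splitting underlies the estimates of Nesterov and Spokoiny~\cite{NS}, and gradient
errors are handled like subproblem errors in~\cite{J,FG}.

The remaining steps are standard, and we prove them for completeness. The one-step
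estimate~\eqref{eq:step} follows~\cite{L,LZ}, and the inner-loop count is a variant
of the classical Frank--Wolfe gap bound~\cite{J,LZ}. The recursion behind
Theorem~\ref{thm:fw}(a) is the one in~\cite{XBG}, which was already short.

\appendix
\section{Proof of Theorem~\ref{thm:fw}}\label{app:fw}
We begin with a lemma and an inequality that apply to both algorithms. Write
$p_t=\E\phi(x_t)$, and let $\mathcal F_{t-1}$ be the history before the samples of
iteration $t$ are drawn. Put $\sigma=\rho$ in the first-order setting and
$\sigma=(d+2)\rho$ in the zeroth-order setting.

\begin{lemma}\label{lem:oracle}
We can write $g_t=\nabla f(z_t)+\delta_t+r_t$, where
\[
  \E[\delta_t\mid\mathcal F_{t-1}]=0,\qquad
  \E\norm{\delta_t}^2\le\frac{2\sigma L}{b_t}\,\E\phi(z_t).
\]
In the first-order setting $r_t=0$. In the zeroth-order setting
$\E\norm{r_t}\le\frac12L\nu(d+2)^{3/2}$.
\end{lemma}

\begin{proof}
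Condition on $\mathcal F_{t-1}$. Averaging divides the variance by $b_t$, so the
first-order case follows from Assumption~\ref{a:var}. In the zeroth-order case, let
$q=\nabla F(z_t,\xi)$. By Assumption~\ref{a:F}, a summand in~\eqref{eq:g} equals
$\inner{q,u}u$ plus a remainder of norm at most $\frac12L\nu\norm u^3$. Rotating
$q$ onto a coordinate axis shows that
\[
  \E_u[\inner{q,u}u]=q,\qquad \E_u\norm{\inner{q,u}u}^2=(d+2)\norm q^2 .
\]
So $\inner{q,u}u$ has mean $\nabla f(z_t)$ and, by Assumption~\ref{a:moment},
variance at most $2\sigma L\phi(z_t)$. Let $\nabla f(z_t)+\delta_t$ be the average
of these terms, and let $r_t$ be the average of the remainders. Finally,
$\E\norm u^3\le(\E\norm u^4)^{3/4}=(d(d+2))^{3/4}\le(d+2)^{3/2}$.
\end{proof}

Next let $\bar x=(1-\gamma_t)x_{t-1}+\gamma_tx^*$. Smoothness and convexity at
$z_t$ give
$f(x_t)\le f(\bar x)+\inner{\nabla f(z_t),x_t-\bar x}+\frac L2\norm{x_t-z_t}^2$.
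Since $\phi(\bar x)\le(1-\gamma_t)\phi(x_{t-1})$ and
$x_t-\bar x=\gamma_t(y_t-x^*)$, we obtain
\begin{equation}\label{eq:descent}
  \phi(x_t)\le(1-\gamma_t)\phi(x_{t-1})
  +\gamma_t\inner{g_t-\delta_t,\,y_t-x^*}+\gamma_tD\norm{r_t}
  +\frac L2\norm{x_t-z_t}^2 .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:fw}]
Let $(\kappa,\tau)=(\rho,0)$ in case (a) and $(\kappa,\tau)=(\rho/2,1/4)$ in
case (b). For the given $b_t$ and $\nu$, Lemma~\ref{lem:oracle} yields
\[
  D\,\E\norm{\delta_t}\le\sqrt{\kappa\gamma_tLD^2\,p_{t-1}}
  \le\tfrac12\bigl(p_{t-1}+\kappa\gamma_tLD^2\bigr),\qquad
  D\,\E\norm{r_t}\le\tfrac12\tau\gamma_tLD^2 .
\]
In~\eqref{eq:descent} we have $\inner{g_t,y_t-x^*}\le0$ and
$\norm{x_t-z_t}\le\gamma_tD$. With $B=8(\kappa+\tau+1)LD^2$, it follows that
\[
  p_t\le\Bigl(1-\frac{\gamma_t}2\Bigr)p_{t-1}+\frac{\gamma_t^2B}{16}
  =\frac{t+1}{t+3}\,p_{t-1}+\frac B{(t+3)^2}.
\]
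Thus $(t+2)(t+3)p_t$ grows by at most $B$ per step, and so
$(t+2)(t+3)p_t\le6p_0+tB\le(t+2)(2p_0+B)$ for $t\ge1$. This proves both rates.
Hence $T=\cO(\epsilon^{-1})$ iterations suffice. They use $T$ LMO calls, and
$\cO(T^2)$ SFO calls or $\cO(dT^2)$ SZO calls.
\end{proof}

\section{Proof of Theorem~\ref{thm:scgs}}\label{app:scgs}
Write $P_t=t(t+1)(t+2)$. The following bound holds on every sample path.

\begin{lemma}\label{lem:momentum}
For $t\ge2$,
\[
  \phi(z_t)\le\frac{2t}{t+2}\,\phi(x_{t-1})+\frac{9(t-2)LD^2}{P_t}.
\]
\end{lemma}

\begin{proof}
Let $m=x_{t-1}-x_{t-2}=\gamma_{t-1}(y_{t-1}-x_{t-2})$. Then
\[
  z_t-x_{t-1}=\gamma_t(1-\gamma_{t-1})(y_{t-1}-x_{t-2})=\theta m,
  \qquad \theta:=\frac{t-2}{t+2}\in[0,1].
\]
Apply smoothness at $x_{t-1}$, once forward and once backward:
\begin{align*}
  \phi(z_t)&\le\phi(x_{t-1})+\theta\inner{\nabla f(x_{t-1}),m}
     +\tfrac L2\theta^2\norm m^2,\\
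  0\le\phi(x_{t-2})&\le\phi(x_{t-1})-\inner{\nabla f(x_{t-1}),m}
     +\tfrac L2\norm m^2 .
\end{align*}
Adding $\theta$ times the second line to the first gives
$\phi(z_t)\le(1+\theta)\phi(x_{t-1})+\theta L\norm m^2$. To finish, use
$\norm m^2\le\gamma_{t-1}^2D^2\le9D^2/(t(t+1))$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:scgs}]
We prove~\eqref{eq:rate} in both settings. The rate in (b) then follows because
$\nabla f(x^*)=0$ there. In both settings $b_t\ge3\sigma(4t-2)$, so
Lemma~\ref{lem:oracle} and the choice of $\nu$ give
\begin{equation}\label{eq:noise}
  \frac3{2L}\,\E\norm{\delta_t}^2\le\frac{\E\phi(z_t)}{4t-2},\qquad
  D\,\E\norm{r_t}\le\frac{\eta_t}2 .
\end{equation}
Define
\[
  s_t=6L\bigl(D^2-\E\norm{y_t-x^*}^2\bigr),\qquad
  e_t=p_t-\frac{s_t}{(t+2)^2},\qquad
  A=15LD^2+3\norm{\nabla f(x^*)}D .
\]
Since $0\le s_t\le6LD^2$, it suffices to show that $e_t\le A/((t+1)(t+2))$.

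\medskip\noindent\emph{One step.}
The stopping test of ICG, evaluated at $v=x^*$, gives
\begin{align*}
  \inner{g_t,y_t-x^*}&\le\eta_t+\beta_t\inner{y_{t-1}-y_t,\,y_t-x^*}\\
  &=\eta_t+\frac{\beta_t}2\bigl(\norm{y_{t-1}-x^*}^2-\norm{y_t-x^*}^2
   -\norm{y_t-y_{t-1}}^2\bigr).
\end{align*}
Insert this in~\eqref{eq:descent}, and use $\gamma_t(y_t-y_{t-1})=x_t-z_t$ and
$\beta_t=\frac43L\gamma_t$:
\begin{align*}
  \phi(x_t)\le{}&(1-\gamma_t)\phi(x_{t-1})
   +\frac{6L}{(t+2)^2}\bigl(\norm{y_{t-1}-x^*}^2-\norm{y_t-x^*}^2\bigr)
   +\gamma_t\bigl(\eta_t+D\norm{r_t}\bigr)\\
  &+\gamma_t\inner{\delta_t,x^*-y_{t-1}}
   +\Bigl[\inner{\delta_t,z_t-x_t}-\frac L6\norm{z_t-x_t}^2\Bigr].
\end{align*}
The term $\inner{\delta_t,x^*-y_{t-1}}$ has mean zero, and completing the square
bounds the bracket by $\frac3{2L}\norm{\delta_t}^2$. Taking expectations and
using~\eqref{eq:noise}, we get
\begin{equation}\label{eq:step}
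  e_t\le\frac{t-1}{t+2}\,p_{t-1}-\frac{s_{t-1}}{(t+2)^2}
   +\frac{\E\phi(z_t)}{4t-2}+\frac{9LD^2}{2P_t}.
\end{equation}

\medskip\noindent\emph{Induction.}
We have $z_1=x_0$, and smoothness gives
$\phi(x_0)\le\norm{\nabla f(x^*)}D+\frac12LD^2$. So~\eqref{eq:step} yields
$e_1\le\frac12\phi(x_0)+\frac34LD^2\le A/6$. For $t\ge2$, put
$\lambda=\frac{t-1}{2t-1}\in[0,1]$ and substitute Lemma~\ref{lem:momentum}
into~\eqref{eq:step}. Since $t-1+\frac{2t}{4t-2}=t-\lambda$ and
$\frac92+\frac{9(t-2)}{4t-2}=\frac{27}2\lambda$, the result is
\begin{equation}\label{eq:rec}
  e_t\le\frac{t-\lambda}{t+2}\,p_{t-1}-\frac{s_{t-1}}{(t+2)^2}
   +\frac{27\lambda LD^2}{2P_t}
  \le\frac{t-\lambda}{t+2}\,e_{t-1}+\frac{\lambda A}{P_t}.
\end{equation}
The second inequality uses $p_{t-1}=e_{t-1}+s_{t-1}/(t+1)^2$, together with
$s_{t-1}\ge0$ and $(t-\lambda)(t+2)\le(t+1)^2$. If $e_{t-1}\le A/(t(t+1))$, then
\[
  e_t\le\frac{(t-\lambda)A+\lambda A}{P_t}=\frac A{(t+1)(t+2)} .
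\]
This proves~\eqref{eq:rate}.

\medskip\noindent\emph{Oracle calls.}
By~\eqref{eq:rate}, $T=\cO(\epsilon^{-1/2})$ iterations suffice. The number of
samples $\sum_{t\le T}b_t$ is $\cO(T^3)$ for the quadratic batches and $\cO(T^2)$
for the linear ones, with an extra factor $d$ in case (b).

To count LMO calls, fix $t$ and put $\eta=\eta_t$ and $C=\beta_tD^2$, so that
$1\le C/\eta\le4t$. Let
\[
  \psi(v)=\inner{g_t,v}+\frac{\beta_t}2\norm{v-y_{t-1}}^2,\qquad
  a_k=\eta+\psi(w_k)-\min_\Omega\psi\ \ge\ \eta .
\]
Suppose ICG does not stop at pass $k$. Then $h_k>\eta$, and convexity of $\psi$
gives $h_k\ge a_k-\eta$. Hence $h_k\ge a_k/2$. The step $\alpha_k$ minimizes $\psi$
on the segment $[w_k,v_k]$, so
\[
  a_{k+1}\le a_k-\alpha h_k+\tfrac12C\alpha^2\qquad\text{for all }\alpha\in[0,1].
\]
Taking $\alpha=1$ gives $a_{k+1}\le\eta+C/2\le2C$. For $k\ge2$ we may therefore
take $\alpha=a_k/(2C)$. This gives $a_{k+1}\le a_k-a_k^2/(8C)$, and hence
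$1/a_{k+1}\ge1/a_k+1/(8C)$. Since $0<1/a_k\le1/\eta$, the loop ends within
$2+8C/\eta\le32t+2$ passes. The total number of LMO calls is
$\cO(T^2)=\cO(\epsilon^{-1})$.
\end{proof}

\end{document}
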